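# Infimum Gaps and Abnormal Multipliers for Lipschitz Differential Inclusions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexifying the velocity sets of an optimal control problem can lower its infimum cost. Palladino and Vinter showed that such a gap, understood locally in the $L^\infty$ sense, forces Clarke's Hamiltonian inclusion to hold with cost multiplier zero. We give a simpler proof of their theorems under their hypotheses. Near the arc considered, the dynamics are measurable in time, Lipschitz in the state and integrably bounded; the state constraint function is upper semicontinuous and Lipschitz in the state; and the cost is Lipschitz (in one assertion, merely continuous). The endpoint constraint is any closed set. A category argument supplies a perturbation of the cost, linear in the velocity, for which every normal extremal of the relaxed problem is an ordinary trajectory. This replaces Stegall's variational principle, the relaxation theorem and the penalization of the constraints. The only optimality condition quoted is the Hamiltonian inclusion for convex velocity sets.

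**Key words.** relaxation, Hamiltonian inclusion, abnormality, state constraints, Baire category

**AMS subject classifications.** 49K21, 49J45

## 1. Introduction

We study the problem

$$
(P)\quad\begin{cases}\text{minimize } g[x]:=g(x(0),x(1))\ \text{ over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(0),x(1))\in C,\end{cases}
$$

where $g$ is a real function on $\mathbb R^n\times\mathbb R^n$, $C\subset\mathbb R^n\times\mathbb R^n$ is closed, and $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ is a multifunction. Solutions of the inclusion are called *state trajectories*, and those with endpoints in $C$ are *feasible*. A *strong local minimizer* is a feasible state trajectory that has least cost among the feasible state trajectories in some $L^\infty$ ball around it. Replacing $F$ by $\operatorname{co}F$ gives the relaxed problem $(R)$. The word *relaxed* marks the corresponding notions for $(R)$.

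For Lipschitz dynamics, relaxed state trajectories are uniform limits of state trajectories. The approximating arcs may violate the constraints, however, and an *infimum gap* $\inf(R)<\inf(P)$ can result. Solving $(R)$ then does not lead to nearly optimal feasible arcs for $(P)$. Under the hypotheses recalled in section 2, Palladino and Vinter [11] proved two statements that link a local gap to *abnormality*, meaning that the Hamiltonian inclusion holds with cost multiplier zero.

*Type A.* A strong local minimizer that fails to be a relaxed strong local minimizer is abnormal.

*Type B.* A feasible relaxed state trajectory is abnormal if its cost is below the infimum cost of the nearby feasible state trajectories.

Results of Type B originate with Warga [15], [16], who treated controlled differential equations and the maximum principle. Ioffe [7] considered a Type A statement for $W^{1,1}$ local minimizers, and an example of Vinter [13] shows that the topology matters. Later work on controlled differential equations proceeds by penalization [6], [9] or by set separation [8], [10].

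For the theorems of [11] themselves, the simplest proof we know is the original one. It rescales time, approximates the relaxed trajectory by the relaxation theorem, and penalizes the constraints by a nonsmooth maximum. Stegall's principle and an interpolation inequality then produce minimizers near the given arc. These are relaxed again, so that the Hamiltonian inclusion for convex velocity sets applies. The construction is carried out separately for the two parts of the Type B theorem, and the necessary conditions for nonconvex problems are quoted.

Our proof works with the relaxed problem throughout and keeps the constraints in place. Suppose that a feasible relaxed state trajectory $y$ cannot be approximated by feasible state trajectories. We minimize

$$\int_0^1\big(|x-y|^2-\delta\,\beta\cdot\dot x\big)\,dt$$

over feasible relaxed state trajectories $x$, where $\delta>0$ is small and $\beta$ is a fixed, generic bounded function. If the cost multiplier were positive, the minimizer would have its velocity in $F$, contrary to the assumption on $y$. So the multiplier is zero, and the perturbation disappears from the necessary conditions. Letting $\delta\downarrow0$ shows that $y$ is abnormal. All the assertions of [11], including the nonconvex Hamiltonian inclusion, follow in a few lines.

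Several ingredients are borrowed. The quadratic localization, the perturbation linear in the velocity, and the passage from Type B to Type A by a limit are in [11]. Clarke [5] had used linear perturbations for the nonconvex Hamiltonian inclusion. The notion of an isolated trajectory is taken from [9]; see also [6]. Lemma 5.2 adapts Bressan's dual Baire category method [2], [3], in which a generic time-dependent direction selects extreme velocities. What we add is a version of that principle which is uniform over all costates of bounded variation, and its use to force the cost multiplier to vanish.

We write $B$ for the closed unit ball, $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential; see [12]. Recall that $N_C$ has closed graph. For a locally Lipschitz function $f$, the set $\operatorname{co}\partial f(z)$ is the convex hull of the limits of gradients of $f$ at points tending to $z$. This multifunction is locally bounded and has closed graph.

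## 2. Conditions for an infimum gap

The hypotheses refer to a given arc $\bar x$.

**(H1)** $F$ has closed values, and $F(\cdot,x)$ is Lebesgue measurable for every $x$.

**(H2)** There are $k,c\in L^1$ and $\bar\epsilon>0$ such that, for a.e. $t$ and all $x,x'\in\bar x(t)+\bar\epsilon B$,
$$F(t,x)\subset F(t,x')+k(t)|x-x'|B,\qquad F(t,x)\subset c(t)B .$$

Put $H(t,x,p):=\max_{v\in F(t,x)}p\cdot v$, and let $\partial H$ denote its subdifferential in $(x,p)$. A feasible relaxed state trajectory $x$ is an *extremal* if there are $p\in W^{1,1}$ and $\lambda\ge0$, not both zero, with

$$(-\dot p(t),\dot x(t))\in\operatorname{co}\partial H(t,x(t),p(t))\ \text{ a.e.},\qquad (p(0),-p(1))\in\lambda\,\partial g(x(0),x(1))+N_C(x(0),x(1)).$$

It is an *abnormal extremal* if $\lambda=0$ can be chosen; the term involving $g$ is then omitted. With the convention $\inf\emptyset=+\infty$, set

$$V_\epsilon(\bar x):=\inf\{g[x] : x\text{ is a feasible state trajectory},\ \|x-\bar x\|_{L^\infty}\le\epsilon\}.$$

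**Theorem 2.1** (Type A, [11]). *Let $\bar x$ be a strong local minimizer for $(P)$. Assume (H1), (H2), and that $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.*

(a) *The arc $\bar x$ is an extremal.*

(b) *If $\bar x$ is not a relaxed strong local minimizer, it is an abnormal extremal.*

**Theorem 2.2** (Type B, [11]). *Let $\bar x$ be a feasible relaxed state trajectory, and assume (H1), (H2).*

(a) *If $g$ is Lipschitz near $(\bar x(0),\bar x(1))$ and $g[\bar x]=V_\epsilon(\bar x)$ for some $\epsilon>0$, then $\bar x$ is an extremal.*

(b) *If $g$ is continuous near $(\bar x(0),\bar x(1))$ and $g[\bar x]<V_\epsilon(\bar x)$ for some $\epsilon>0$, then $\bar x$ is an abnormal extremal.*

*Comments.*

(1) Theorem 2.1(a) is Clarke's Hamiltonian inclusion [4], [5]. We use it only for convex velocity sets, where no gap can occur. The nonconvex case is among our conclusions.

(2) In Theorem 2.2 the arc $\bar x$ need not minimize anything, and the infimum $V_\epsilon(\bar x)$ need not be attained.

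## 3. An example

The mechanism of the proof can be seen in the following problem from [11]:

$$\text{minimize } -x_1(1)\quad\text{subject to}\quad \dot x\in\{(0,x_1,x_2^2),\,(0,-x_1,x_2^2)\},\quad x_2(0)=x_3(0)=x_3(1)=0 .$$

The constraints on $x_3$ force $x_2\equiv0$. Hence the feasible relaxed state trajectories are the constants $y^\alpha\equiv(\alpha,0,0)$, and only $y^0$ is a state trajectory. Thus $y^0$ is a minimizer but not a relaxed strong local minimizer.

Fix $\alpha>0$ and a bounded measurable function $\beta$. The arc $y^\alpha$ minimizes $\int_0^1(|x-y^\alpha|^2-\beta\cdot\dot x)\,dt$ over feasible relaxed state trajectories. The necessary conditions for this auxiliary problem say that $v=0$ maximizes $(p(t)+\lambda\beta(t))\cdot v$ on the segment joining $(0,-\alpha,0)$ to $(0,\alpha,0)$. Therefore

$$p_2+\lambda\beta_2=0\quad\text{a.e.}$$

Take $\beta_2$ to be the indicator function of $[0,\frac12]$. Since $p_2$ is continuous, $\lambda$ must vanish. Indeed, every $y^\alpha$, including $y^0$, is an abnormal extremal with $p\equiv(0,0,1)$.

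In general we need a function $\beta$ whose irregularity no costate can cancel. Lemma 5.2 provides one.

## 4. State constraints

Let $(P_S)$ be problem $(P)$ with the additional constraint

$$h(t,x(t))\le0\quad\text{for all }t\in[0,1].$$

From now on feasibility includes this constraint, both for ordinary and relaxed trajectories and in the definition of $V_\epsilon$. We assume the following.

**(H3)** The function $h$ is upper semicontinuous on $\{(t,x):x\in\bar x(t)+\bar\epsilon B\}$. There is a constant $k_h$ such that, for every $t$, the function $h(t,\cdot)$ is $k_h$-Lipschitz on $\bar x(t)+\bar\epsilon B$.

The hybrid subdifferential of $h$ is

$$\partial_x^>h(t,x):=\operatorname{co}\{\lim_i\nabla_xh(t_i,x_i) : (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\text{ for all }i\}.$$

A feasible relaxed state trajectory $x$ is an *extremal* for $(P_S)$ if there are $p\in W^{1,1}$, $\lambda\geq0$, a finite nonnegative Borel measure $\mu$ on $[0,1]$ and a $\mu$-integrable function $m$ such that, with $q(t):=p(t)+\int_{[0,t]}m\,d\mu$,

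(i) $(p,\mu,\lambda)\ne(0,0,0)$;

(ii) $(-\dot p(t),\dot x(t))\in\operatorname{co}\partial H(t,x(t),q(t))$ a.e.;

(iii) $(p(0),-q(1))\in\lambda\,\partial g(x(0),x(1))+N_C(x(0),x(1))$;

(iv) $m(t)\in\partial^>_xh(t,x(t))$ for $\mu$-a.e. $t$.

As before, it is *abnormal* if $\lambda=0$ can be chosen.

**Theorem 4.1** ([11]). *Let $\bar x$ be a strong local minimizer for $(P_S)$. Assume (H1)–(H3), and that $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.*

(a) *The arc $\bar x$ is an extremal.*

(b) *If $\bar x$ is not a relaxed strong local minimizer, it is an abnormal extremal.*

**Theorem 4.2** ([11]). *Let $\bar x$ be a feasible relaxed state trajectory for $(P_S)$, and assume (H1)–(H3).*

(a) *If $g$ is Lipschitz near $(\bar x(0),\bar x(1))$ and $g[\bar x]=V_\epsilon(\bar x)$ for some $\epsilon>0$, then $\bar x$ is an extremal.*

(b) *If $g$ is continuous near $(\bar x(0),\bar x(1))$ and $g[\bar x]<V_\epsilon(\bar x)$ for some $\epsilon>0$, then $\bar x$ is an abnormal extremal.*

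*Comment.* The convex hull in $\partial_x^>h$ belongs to the standard definition [4], [12]. It is missing from the formula printed in [11], but must be understood there. To see this, take $n=1$, $F\equiv\{-1,1\}$, $h(t,x)=|x|$, $C=\mathbb R^2$ and $g\equiv0$. No state trajectory is feasible, so Theorem 4.2(b) applies to $\bar x\equiv0$. Conditions (ii) and (iii) give $p\equiv0$ and $m\mu=0$. Without the convex hull, (iv) would give $|m|=1$ and hence $\mu=0$, violating (i).

## 5. Proofs of the theorems

Taking $h\equiv-1$ makes $\partial_x^>h$ empty and forces $\mu=0$. So Theorems 2.1 and 2.2 are contained in Theorems 4.1 and 4.2, and we prove the latter.

The assumptions on $V_\epsilon$ will be used only through the inequalities $g[\bar x]\le V_\epsilon(\bar x)$ and $g[\bar x]<V_\epsilon(\bar x)$, which persist when $\epsilon$ is reduced. Only the data near $\bar x$ therefore matter. After composing $F(t,\cdot)$ and $h(t,\cdot)$ with the projection onto $\bar x(t)+\bar\epsilon B$, we may assume that **(H2) and (H3) hold for all $x,x'\in\mathbb R^n$**. For a.e. $t$, all the sets $F(t,x)$ are then compact, and they are nonempty because $F(t,\bar x(t))$ is.

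The multifunctions $F$ and $\operatorname{co}F$ have the same Hamiltonian, and for a.e. $t$,

$$(\xi,v)\in\operatorname{co}\partial H(t,x,p)\ \Longrightarrow\ |\xi|\le k(t)|p|,\quad v\in\operatorname{co}F(t,x),\quad p\cdot v=H(t,x,p).\tag{5.1}$$

Indeed, these properties hold for gradients of $H(t,\cdot,\cdot)$, and they survive limits and convex combinations.

We use the usual consequence of the Dunford–Pettis and Mazur theorems; see [1, section 1.4].

**(W)** Let $\Gamma(t,\cdot)$ be a locally bounded multifunction between Euclidean spaces, with closed graph and convex values, for a.e. $t$. Suppose that $z_i\to z$ a.e., and that the measurable functions $u_i$ are dominated by an integrable function and satisfy $u_i(t)\in\Gamma(t,z_i(t))$ a.e. Then a subsequence of $(u_i)$ converges weakly in $L^1$ to some $u$ with $u(t)\in\Gamma(t,z(t))$ a.e.

The one result we quote from optimal control is the classical convex case, on which the proof in [11] also rests.

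**Theorem 5.1** ([12, Thm. 10.4.1]; see also [14]). *Assume (H1)–(H3), that $F$ has convex values, and that $g$ is Lipschitz near $(\bar x(0),\bar x(1))$. If $\bar x$ is a strong local minimizer for $(P_S)$, then it is an extremal.*

The first lemma deals with the lack of convexity.

**Lemma 5.2.** *There is $\beta\in L^\infty([0,1];\mathbb R^n)$ with the following property. If $x,q:[0,1]\to\mathbb R^n$ have bounded variation, then for a.e. $t$ every maximizer of $v\mapsto(q(t)+\beta(t))\cdot v$ over $\operatorname{co}F(t,x(t))$ belongs to $F(t,x(t))$.*

*Proof.* For a coordinate vector $e$, put

$$w_e(t,x,p):=\inf_{j\in\mathbb N}\ j\,\big[H(t,x,p+e/j)+H(t,x,p-e/j)-2H(t,x,p)\big].$$

This is the jump at $s=0$ of the derivative of the convex function $s\mapsto H(t,x,p+se)$. That derivative is nondecreasing and takes values in $[-c(t),c(t)]$. Hence $w_e\ge0$, and

$$\sum_{l}w_e(t,x,p+s_le)\le2c(t)\quad\text{for any finitely many distinct numbers }s_l.\tag{5.2}$$

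As a countable infimum of Carathéodory functions, $w_e$ is measurable along measurable arcs and upper semicontinuous in $(x,p)$. By dominated convergence,

$$(x_j,p_j)\to(x,p)\text{ a.e.}\ \Longrightarrow\ \int_0^1\big[w_e(t,x_j,p_j)-w_e(t,x,p)\big]^+dt\to0.\tag{5.3}$$

If $v$ and $v'$ both maximize the scalar product with $p$ over $\operatorname{co}F(t,x)$, the definition of $w_e$ gives $|e\cdot(v-v')|\le w_e(t,x,p)$. So the maximizer is unique when all the $w_e$ vanish. It then lies in $F(t,x)$, because this compact set contains a maximizer. It therefore suffices to find $\beta$ such that $\int_0^1w_e(t,x,q+\beta)\,dt=0$ for all $e$ and all $x,q$ of bounded variation.

For $M\in\mathbb N$, let $Z_M$ be the set of pairs $z=(x,q)$ with $|z(0)|+\operatorname{Var}z\le M$. By Helly's theorem, every sequence in $Z_M$ has a subsequence converging pointwise to an element of $Z_M$. Define

$$E_{M,e}:=\Big\{\beta\in L^\infty:\ \int_0^1w_e(t,x,q+\beta)\,dt\ge\frac1M\ \text{ for some }(x,q)\in Z_M\Big\}.$$

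Helly's theorem and (5.3) show that $E_{M,e}$ is closed. We claim that it has empty interior.

Suppose that it contains the closed ball with center $\beta$ and radius $\rho>0$. Choose an integer $N>2M\|c\|_{L^1}$ and distinct numbers $s_0,\dots,s_{N-1}\in[0,\rho]$. For each $j\in\mathbb N$, partition $[0,1]$ into the sets

$$A_{j,l}:=\{t:\lfloor jNt\rfloor\equiv l \bmod N\},\qquad l=0,\dots,N-1.$$

Their indicator functions converge weakly* in $L^\infty$ to $1/N$ as $j\to\infty$. The function equal to $\beta+s_le$ on each $A_{j,l}$ lies in $E_{M,e}$; let $(x_j,q_j)\in Z_M$ be a corresponding pair. Along a subsequence, $(x_j,q_j)\to(x,q)$ pointwise. By (5.3) and then (5.2),

$$
\begin{aligned}
\frac1M&\le\limsup_j\sum_l\int_{A_{j,l}}w_e(t,x_j,q_j+\beta+s_le)\,dt\\
&\le\lim_j\sum_l\int_{A_{j,l}}w_e(t,x,q+\beta+s_le)\,dt\\
&=\frac1N\int_0^1\sum_lw_e(t,x,q+\beta+s_le)\,dt\ \le\ \frac{2\|c\|_{L^1}}N\ <\ \frac1M .
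\end{aligned}
$$

This contradiction proves the claim. By Baire's theorem, some $\beta$ lies outside all the sets $E_{M,e}$. Every pair $(x,q)$ of bounded variation belongs to $Z_M$ for all large $M$, so this $\beta$ has the required property. $\square$

The second lemma is the routine passage to the limit, which we include in full.

**Lemma 5.3.** *A uniform limit $x$ of abnormal extremals $x_i$ is an abnormal extremal.*

*Proof.* Let $(p_i,\mu_i,m_i)$ be multipliers for $x_i$ with $\lambda=0$, and let $q_i$ be the associated functions. Since $H$ is positively homogeneous in $p$, we may scale so that

$$\|p_i\|_{L^\infty}+\mu_i([0,1])=1.$$

We have $|m_i|\le k_h$ $\mu_i$-a.e., so $|q_i|\le1+k_h$. By (5.1), $|\dot p_i|\le(1+k_h)k$ and $|\dot x_i|\le c$. Along a subsequence, therefore, $p_i\to p$ uniformly.

The graph $G$ of $\partial_x^>h$ is closed, by a diagonal argument and Carathéodory's theorem on convex hulls. The images of the measures $\mu_i$ under $t\mapsto(t,x_i(t),m_i(t))$ are carried by a fixed compact subset of $G$. Along a further subsequence they converge weakly* to a measure carried by $\{(t,z,\xi)\in G:z=x(t)\}$. Let $\mu$ be the $t$-marginal of this measure, and let $m(t)$ be the conditional mean of $\xi$ given $t$. Then (iv) holds, because $\partial_x^>h(t,x(t))$ is closed and convex.

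Weak* convergence gives $\|p\|_{L^\infty}+\mu([0,1])=1$, which implies (i). It also gives $q_i(t)\to q(t)$ at $t=1$ and at every $t$ that is not an atom of $\mu$. Thus (iii) holds with $\lambda=0$, since $N_C$ has closed graph. Applying (W) with $\Gamma=\operatorname{co}\partial H$, $z_i=(x_i,q_i)$ and $u_i=(-\dot p_i,\dot x_i)$ shows that $p$ and $x$ are absolutely continuous and satisfy (ii).

Finally, $x$ is a relaxed state trajectory by (5.1). It is feasible because $C$ is closed and $h(t,\cdot)$ is continuous. $\square$

Call a feasible relaxed state trajectory *isolated* if it is not a uniform limit of feasible state trajectories.

**Proposition 5.4.** *Every isolated feasible relaxed state trajectory $y$ is an abnormal extremal.*

*Proof.* Take $\beta$ from Lemma 5.2. For $\delta>0$, minimize

$$J_\delta(x):=\int_0^1\big(|x(t)-y(t)|^2-\delta\,\beta(t)\cdot\dot x(t)\big)\,dt$$

over all feasible relaxed state trajectories. These satisfy $|\dot x|\le c$, so they are equicontinuous, and $J_\delta(x)\le J_\delta(y)$ implies

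$$\|x-y\|_{L^2}^2\le2\delta\|\beta\|_{L^\infty}\|c\|_{L^1}.$$

By the Arzelà–Ascoli theorem and (W) with $\Gamma=\operatorname{co}F$, a minimizer $x_\delta$ exists. The same estimate and equicontinuity show that $x_\delta\to y$ uniformly as $\delta\downarrow0$.

Write this problem in the form $(P_S)$ by adding a scalar state $b$, with $b(0)=0$, cost $b(1)$, and velocity sets

$$\{(v,\ |x-y(t)|^2-\delta\beta(t)\cdot v):v\in\operatorname{co}F(t,x)\}.$$

These sets are convex and satisfy (H1) and (H2) near the minimizer, so Theorem 5.1 applies. If $r$ denotes the costate of $b$, the Hamiltonian is

$$H(t,x,p-r\delta\beta(t))+r|x-y(t)|^2 .$$

Neither this function nor $h$ depends on $b$. Hence $r$ is constant, and the transversality condition gives $r\equiv-\lambda$. The Hamiltonian arises from $H$ by a linear change of variables and the addition of a smooth term, so the gradient formula for $\operatorname{co}\partial$ computes its subdifferential directly. We obtain multipliers $(p,\mu,m,\lambda)$ that satisfy (i) and (iv) along $x_\delta$, together with

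$$(p(0),-q(1))\in N_C(x_\delta(0),x_\delta(1)),$$

$$\big(-\dot p+2\lambda(x_\delta-y),\ \dot x_\delta\big)\in\operatorname{co}\partial H(t,x_\delta,q+\lambda\delta\beta)\quad\text{a.e.}\tag{5.4}$$

Suppose that $\lambda>0$. By (5.1) and (5.4), for a.e. $t$ the velocity $\dot x_\delta(t)$ maximizes

$$v\mapsto\Big(\frac{q(t)}{\lambda\delta}+\beta(t)\Big)\cdot v\quad\text{over }\operatorname{co}F(t,x_\delta(t)).$$

Both $x_\delta$ and $q/(\lambda\delta)$ have bounded variation. By Lemma 5.2, $x_\delta$ is therefore a feasible state trajectory. This is impossible for small $\delta$, because $y$ is isolated.

So $\lambda=0$ for all small $\delta$. Then (5.4) is exactly condition (ii), and $x_\delta$ is an abnormal extremal for $(P_S)$. By Lemma 5.3, so is $y$. $\square$

*Proof of Theorem 4.2(b).* If feasible state trajectories converged uniformly to $\bar x$, their costs would converge to $g[\bar x]$, contradicting $g[\bar x]<V_\epsilon(\bar x)$. So $\bar x$ is isolated, and Proposition 5.4 applies. $\square$

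*Proof of Theorems 4.1 and 4.2(a).* In both cases, $g$ is Lipschitz near the endpoints of $\bar x$, and $g[\bar x]\le V_\epsilon(\bar x)$ for some $\epsilon>0$.

If $\bar x$ is a relaxed strong local minimizer, then Theorem 5.1, applied to $\operatorname{co}F$, shows that it is an extremal.

Otherwise there are feasible relaxed state trajectories $y_i\to\bar x$, uniformly, with $g[y_i]<g[\bar x]$. For large $i$, the function $g$ is continuous near the endpoints of $y_i$, and

$$g[y_i]<g[\bar x]\le V_\epsilon(\bar x)\le V_{\epsilon/2}(y_i).$$

As in the preceding proof, $y_i$ is isolated, and hence an abnormal extremal. By Lemma 5.3, $\bar x$ is an abnormal extremal.

The second alternative proves Theorem 4.1(b). The two alternatives together prove Theorems 4.1(a) and 4.2(a). $\square$
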